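\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{defn*}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\J}{\mathcal J}
\newcommand{\bL}{\mathbf L}
\newcommand{\half}{\frac12}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dep}{\operatorname{dep}}

\title{The Optimal Dimension of Convex Surrogates\\ for Multiclass Classification with a Reject Option}
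\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-class classification in which a wrong answer costs $1$ and abstaining costs $\alpha$. How many real outputs does a convex surrogate with values in $[0,1]$ need, if the excess abstain risk is to be at most $K$ times the excess surrogate risk? We show that the answer is
\[
\Big(\Big\lfloor \frac1{1-\alpha}\Big\rfloor+o(1)\Big)\frac{\log n}{\log K}
\]
when $1/(1-\alpha)$ is not an integer and $\log\log n\ll\log K\ll\log n$. An explicit piecewise linear surrogate attains this value. We also determine the answer up to absolute constants, uniformly in $n$ and $\alpha\ge\half$, for every $K$ above a fixed power of $1/(1-\alpha)$. The lower bounds hold for all convex surrogates and all predictors. They come from a fixed point and packing argument that applies to any loss matrix. Finally, at $\alpha=\half$ and $K=1$ the answer is exactly $\lceil\log_2n\rceil$, so the binary encoded predictions surrogate of Ramaswamy, Tewari and Agarwal is optimal.
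\end{abstract}

\section{Introduction}

A classifier that is unsure of its answer can often pass the case on, to a person or to a more expensive test, at a lower cost than that of a mistake. For two classes this problem is well understood. \citet{Chow70} described the optimal rule, and \citet{BW08} gave a hinge-type loss whose minimization is consistent.

With $n$ classes, let the prediction $n+1$ stand for abstaining. The abstain$(\alpha)$ loss is
\[
\ell^\alpha(y,t)=\begin{cases}0&\text{if }t=y,\\ \alpha&\text{if }t=n+1,\\ 1&\text{otherwise.}\end{cases}
\]
The optimal rule names the most likely class if its conditional probability is at least $1-\alpha$, and abstains otherwise. In practice one learns a function with values in $\R^d$ by minimizing a convex surrogate loss, and then decodes its output. The dimension $d$ is the number of real valued functions to be learned, and it is a main cost when $n$ is large.

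\citet{RTA15} discovered that for $\alpha\le\half$ their \emph{binary encoded predictions} (BEP) surrogate needs only $d=\lceil\log_2n\rceil$. It is piecewise linear and has a linear excess risk bound whose constant does not depend on $n$. Without the reject option, consistency requires $d\ge n-1$ \citep{RA16}. They left the case $\alpha>\half$ open, and suspected that it is fundamentally harder. Their result also raises the question of whether $\log n$ dimensions are necessary.

Later work gives consistent surrogates for every $\alpha$ in about $n$ dimensions, both piecewise linear \citep{FFW24} and smooth \citep{MMZ23}. Much less is known about lower bounds. The main general tool is the feasible subspace bound of \citet{RA16}, which was refined by \citet{FFW21} and recently applied to multi-label losses by \citet{Zhang26}. It examines one conditional distribution at a time, and for fixed $\alpha$ it does not grow with $n$. \citet{FFW20} proved lower bounds for small $n$ for the surrogates that embed the abstain loss. We know of no published lower bound that tends to infinity with $n$ for fixed $\alpha$.

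Dimension has to be weighed against the constant in the excess risk bound, since a consistent surrogate with a huge constant gives no useful guarantee \citep{OBL17}. Related trade-offs have been studied for particular families of surrogates by \citet{SLO18} and \citet{Nueve24}. We determine the trade-off over all convex surrogates. Let $d^*(n,\alpha,K)$ be the least dimension of a convex surrogate with values in $[0,1]$ that has a linear excess risk bound with constant $K$. Our main result is that, for fixed $\alpha$ with $1/(1-\alpha)$ not an integer,
\begin{equation}\label{eq:intro-sharp}
d^*(n,\alpha,K)=\Big(\Big\lfloor\frac1{1-\alpha}\Big\rfloor+o(1)\Big)\frac{\log n}{\log K}
\qquad\text{if }\ \log\log n\ll\log K\ll\log n .
\end{equation}
The leading factor is $1$ for $\alpha<\half$, it is $2$ for $\half<\alpha<\frac23$, it is $3$ for $\frac23<\alpha<\frac34$, and so on. So the problem does become harder when $\alpha$ crosses $\half$, and the price is a factor of two in dimension. We also prove that
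\begin{equation}\label{eq:intro-uniform}
d^*(n,\alpha,K)=\Theta\Big(\frac1{1-\alpha}\Big(1+\frac{\log n}{\log K}\Big)\Big)
\end{equation}
with absolute constants, for all $\half\le\alpha\le1-\frac1n$ and all $K$ above a fixed power of $1/(1-\alpha)$. The same formula holds for ordinary multiclass classification under the assumption that some class has probability at least $1-\alpha$.

The leading factor in \eqref{eq:intro-sharp} has a simple meaning. A surrogate with $d$ outputs and constant $K$ carries about $d\log K$ usable bits. The classifier names at most one class, so one might expect $\log n$ bits to be enough. However, $s=\lfloor1/(1-\alpha)\rfloor$ classes can lie above the threshold together. We show that convexity forces some surrogate prediction to identify all $s$ of them, which takes about $s\log n$ bits. The matching construction spends $s$ quantiles on each digit of the label, and almost nothing else.

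\subsection{Overview}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:lower} gives the lower bounds, first for any loss matrix and then for the abstain loss. Section~\ref{sec:tree} introduces the quantile tree surrogate and derives \eqref{eq:intro-sharp}. Section~\ref{sec:code} introduces the coded quantile surrogate and derives \eqref{eq:intro-uniform}. Section~\ref{sec:bep} treats $K=1$ and the optimality of BEP. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

The labels are $[n]=\{1,\ldots,n\}$ with $n\ge2$, and the predictions are $\T=[n+1]$. We write $\Delta_n$ and $\Delta_\T$ for the distributions on these sets, and $\Delta_S$ for the distributions supported on $S\subseteq[n]$. Throughout,
\[
\theta=1-\alpha
\]
is the threshold of the optimal rule, and $\alpha\in(0,1)$ unless stated otherwise. We write $(a)_+=\max(a,0)$ and $p(S)=\sum_{y\in S}p_y$.

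A \emph{convex surrogate} of dimension $d\ge1$ is a function $\psi:[n]\times\C\to\R$ that is bounded below and convex in its second argument, where $\C\subseteq\R^d$ is convex. A \emph{predictor} is a Borel map $\pred:\C\to\Delta_\T$. Allowing randomized predictors makes the lower bounds stronger. The predictors of Sections~\ref{sec:tree} and~\ref{sec:code} are deterministic.

Let $\bL$ be the loss matrix. The expected loss of $\nu\in\Delta_\T$ on the label $y$ is
\begin{equation}\label{eq:mixed}
(\bL\nu)_y=1-\nu_y-\theta\nu_{n+1}=\alpha+\theta\sum_{j\le n}\nu_j-\nu_y .
\end{equation}
For $p\in\Delta_n$ define the conditional regrets
\[
\reg_\ell(p,\nu)=p^\top\bL\nu-\min_{\nu'\in\Delta_\T}p^\top\bL\nu',\qquad
\reg_\psi(p,u)=\sum_yp_y\psi(y,u)-\inf_{u'\in\C}\sum_yp_y\psi(y,u').
\]
We say that $(\psi,\pred)$ \emph{has constant $K$} if
\begin{equation}\label{eq:pointwise}
\reg_\ell(p,\pred(u))\le K\reg_\psi(p,u)\qquad\text{for all }p\in\Delta_n,\ u\in\C .
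\end{equation}
Write $\er_D$ for the expected loss under a distribution $D$ on $\X\times[n]$, with a star for its infimum. Then \eqref{eq:pointwise} is equivalent to the excess risk bound
\[
\er_D^{\ell^\alpha}[\pred\circ f]-\er_D^{\ell^\alpha,*}\le K\big(\er_D^\psi[f]-\er_D^{\psi,*}\big)\qquad\text{for all $D$ and all }f:\X\to\C .
\]
One direction follows by integrating over instances, and the other by concentrating $D$ on one instance.

Multiplying $\psi$ by a large number reduces $K$, so a scale must be fixed. We call $\psi$ \emph{normalized} if it takes values in $[0,1]$, as the abstain loss does. This is the scale that enters the usual concentration bounds for the empirical risk. Theorem~\ref{thm:lower}(b) covers unbounded surrogates as well.

\begin{defn*}
For $K\ge1$, $d^*(n,\alpha,K)$ is the least dimension of a normalized convex surrogate that has constant $K$ for the abstain$(\alpha)$ loss with some predictor.
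\end{defn*}

For example, half the BEP surrogate is normalized on $[-1,1]^d$, and the bound of \citet{RTA15} gives $d^*(n,\half,2)\le\lceil\log_2n\rceil$.

We use the pinball loss $\rho_\tau(t)=\max(\tau t,(\tau-1)t)$ for $\tau\in(0,1)$. If a random variable $H$ takes finitely many values, then at all other points $x$,
\begin{equation}\label{eq:pinball}
\frac{d}{dx}\,\E\,\rho_\tau(H-x)=\Prob(H<x)-\tau .
\end{equation}

\section{Dimension Lower Bounds for Arbitrary Convex Surrogates}\label{sec:lower}

We begin with a statement about any finite loss matrix. Near a given point of $\C$, a predictor offers a certain set of predictions, which we call a menu. A low dimensional surrogate has few menus. Yet every randomized prediction must be matched by an element of a menu whose members are all nearly optimal for one distribution. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:menus}
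Let $\bL$ be any loss matrix with $n$ labels and a finite set $\T$ of predictions. Let $\psi$ be a normalized convex surrogate of dimension $d$, let $\pred$ be a predictor, and let $\eta\in(0,1]$. There is a family of at most $(24/\eta)^d$ subsets of $\Delta_\T$, called menus, with the following property.

Let $\Q\subseteq\Delta_n$ be nonempty, compact and convex. Suppose that for $p\in\Q$ and $u\in\C$, the inequality $\reg_\psi(p,u)\le\eta$ implies $\reg_\ell(p,\pred(u))\le\epsilon$. Then for every $\lambda\in\Delta_\T$ there are a menu $A$, an element $\nu\in A$ and a distribution $p\in\Q$ such that
\begin{enumerate}
\item[(i)] $\reg_\ell(p,\nu')\le\epsilon$ for every $\nu'\in A$;
\item[(ii)] $p'^\top\bL\nu\le p'^\top\bL\lambda+\epsilon$ for every $p'\in\Q$.
\end{enumerate}
\end{thm}

The proof combines Brouwer's theorem with a volume count. Topological arguments that find one input close to many different outputs have also been used to study replicability \citep{CMY23}.

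For the abstain loss, every set of $s<1/\theta$ labels turns out to need a menu of its own.

\begin{thm}\label{thm:lower}
Let $\alpha\in(0,1]$, and let $s\in[n]$ satisfy $\gamma:=\frac1s-\theta>0$. Let $\psi$ be a convex surrogate of dimension $d$ that has constant $K\ge1$ with some predictor.
\begin{enumerate}
\item[(a)] If $\psi$ is normalized, then
\[
\binom ns\le\Big(\frac{96\,sK}{\gamma}\Big)^d .
\]
For this it is enough that \eqref{eq:pointwise} holds at the distributions supported on at most $s$ labels.
\item[(b)] If $\psi\ge0$ and $\max_y\psi(y,u_0)\le1$ at some point $u_0\in\C$, then
\[
\binom{\lceil n/2\rceil}s\le\Big(\frac{2^{13}s^3dK}{\gamma^2}\Big)^d .
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} Part (b) covers losses such as the logistic and exponential losses on all of $\R^d$, once they are scaled by their value at the origin. Part (a) uses the excess risk bound at a single level of accuracy. For a bound $\reg_\ell\le K\reg_\psi^{\,a}$ with $0<a\le1$, the same proof gives $\binom ns\le24^d(4sK/\gamma)^{d/a}$.

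\section{Excess Risk Bounds for the Quantile Tree Surrogate}\label{sec:tree}

Our two main surrogates share a template. The prediction is a pair $u=(x,z)$. The variable $x$ places the likely labels in a small set $\J$ of \emph{slots}. The variable $z$ then chooses a slot or chooses to abstain. It ranges over $\{z\in\R_+^\J:\sum_\sigma z_\sigma\le1\}$, and we put $z_\bot=1-\sum_\sigma z_\sigma$. The surrogate has the form
\begin{equation}\label{eq:template}
\psi(y,(x,z))=\Phi(y,x)+\sum_{\sigma\in\J}\Big(\theta z_\sigma-\min\big(z_\sigma,\,g_\sigma(y,x)\big)\Big).
\end{equation}
The labels in slot $\sigma$ are $T_\sigma(x)=\{y:g_\sigma(y,x)>0\}$. The predictor selects the index $\sigma\in\J\cup\{\bot\}$ with the largest $z_\sigma$, breaking ties in a fixed order. It outputs $y$ if $\sigma\in\J$ and $T_\sigma(x)=\{y\}$, and it abstains in every other case.

We now define the \emph{quantile tree} surrogate. Fix integers $q\ge2$ and $b\ge2$, and put
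\[
s=\Big\lfloor\frac1\theta\Big\rfloor,\quad \tau_j=\frac j{s+1},\quad \delta=\frac13\Big(\theta-\frac1{s+1}\Big),\quad \Lambda=8s+1,\quad M=\frac3\delta,\quad W=s(M+2)\Lambda^b .
\]
Write each label with $m=\lceil\log_qn\rceil$ digits from $\{0,\ldots,q-1\}$. We may assume $n=q^m$ by adding labels of probability zero, and abstaining whenever one of them would be output. Form a tree with one leaf for each digit position, by repeatedly grouping the nodes of a level into as few blocks of size at most $b$ as possible. The root has depth $\dep(\mathrm{root})=1$.

Each node $v$ owns $s$ variables $x_{v,1},\ldots,x_{v,s}\in[-R,R]$, where $R=q+2s\Lambda^b$. A label $y$ has a \emph{value} $h_v$ and a \emph{rank} $r_v$ at each node, computed from the leaves upward:
\begin{align*}
h_v(y,x)&=\begin{cases}\text{the digit of $y$ at $v$}&\text{if $v$ is a leaf,}\\ \sum_{i\ge1}\Lambda^i\,r_{v_i}(y,x)&\text{if $v$ has children }v_1,v_2,\ldots,\end{cases}\\
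r_v(y,x)&=\sum_{j=1}^s\clip\big(h_v(y,x)-x_{v,j}\big),
\end{align*}
where $\clip(t)=\max(-1,\min(1,t))$. Thus $|r_v|\le s$ and $|h_v|\le R$. The slots are the $\Lambda$ multiples of $\frac14$ in $[-s,s]$. With $e_j(t)=M\rho_{\tau_j}(t)+\max(1,|t|)$, the surrogate is \eqref{eq:template} with
\[
\Phi(y,x)=\sum_vW^{\dep(v)}\sum_{j=1}^se_j\big(h_v(y,x)-x_{v,j}\big),\qquad
g_\sigma(y,x)=2-8\,|r_{\mathrm{root}}(y,x)-\sigma| .
\]

As an illustration take $\alpha=0.6$, so that $s=2$. Suppose that two labels have probability at least $0.4$ each, and that their digits at some leaf are $17$ and $60$. The two variables of that leaf estimate the $\frac13$ and $\frac23$ quantiles of the digit, which are $17$ and $60$. The rank of a label is then $-2$, $-1$, $0$, $1$ or $2$, according to whether its digit is below $17$, equal to $17$, strictly between the two, equal to $60$, or above $60$. The alphabet has shrunk from $q$ symbols to five, and each likely digit still has a symbol to itself. The parent node combines $b$ such ranks into one number and repeats the step. At the root, each likely label is alone in a slot.

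The next theorem is proved in Appendix~\ref{app:tree}.

\begin{thm}\label{thm:tree}
The quantile tree surrogate is convex and piecewise linear, and its dimension is at most
\[
\frac b{b-1}\,sm+s\log_2m+10s+1 .
\]
After it is shifted and scaled to take values in $[0,1]$, it has constant $K\le Cq\,m^{C}$, where $C$ depends only on $\alpha$ and $b$.
\end{thm}

Combining this with the lower bound gives our main result.

\begin{thm}\label{thm:sharp}
Fix $\alpha\in(0,1)$. Let $n\to\infty$, and let $K=K_n$ satisfy $\log K/\log\log n\to\infty$ and $\log K/\log n\to0$. Then
\[
\Big(\Big\lceil\frac1\theta\Big\rceil-1-o(1)\Big)\frac{\log n}{\log K}\le d^*(n,\alpha,K)\le\Big(\Big\lfloor\frac1\theta\Big\rfloor+o(1)\Big)\frac{\log n}{\log K}.
\]
The two sides agree unless $1/\theta$ is an integer. The same bounds hold if normalization is replaced by the weaker condition of Theorem~\ref{thm:lower}(b).
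\end{thm}

\begin{proof}
For the lower bound apply Theorem~\ref{thm:lower} with $s=\lceil1/\theta\rceil-1$. In part (b) we may assume $d\le s\log n$, and then $\log d=o(\log K)$. For the upper bound fix $b$, and take $q=\lfloor K/(C\lceil\log_2n\rceil^C)\rfloor$ in Theorem~\ref{thm:tree}. Then $\log q\sim\log K$ and $m\sim\log n/\log K\to\infty$. So the dimension is at most $(\frac b{b-1}\lfloor1/\theta\rfloor+o(1))\log n/\log K$, and $b$ is arbitrary.
\end{proof}

\noindent\textbf{Remark:} For fixed $\alpha$ and $b$, the surrogate can be evaluated with $O(d)$ arithmetic operations. So can a predictor with the same guarantee, as we show at the end of Appendix~\ref{app:tree}. Neither computation runs through the $n$ labels. Vectors of quantiles were used to build surrogates by \citet{AA15}. Recovering a long index recursively from its parts is a familiar device in group testing \citep{NPR11}.

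\section{Excess Risk Bounds for the Coded Quantile Surrogate}\label{sec:code}

The constant in Theorem~\ref{thm:tree} contains a power of $\log n$, and the exponent depends on $\alpha$. To remove this factor we replace the tree by a list-recoverable code, in the sense of \citet{GI01}.

Let $k\ge2$ and $q\ge64k^2$ be integers with $\theta\ge1/k$. Put $m=\lceil8\log_qn\rceil$ and $B=32k$. Give each label a word $(c_1(y),\ldots,c_m(y))\in[q]^m$ so that the following holds:
\begin{equation}\label{eq:code}
\parbox{0.85\textwidth}{for any $m$ subsets of $[q]$ of size at most $2k$, fewer than $B$ labels $y$ have $c_i(y)$ in the $i$th subset for more than $m/2$ indices $i$.}
\end{equation}
Lemma~\ref{lem:code} shows that such words exist. The variable $x$ ranges over $[1,q]^{m\times2k}$, and its $i$th row estimates $2k$ quantiles of the $i$th letter. Define
\[
a_{i,c}(x)=\max_{j\in[2k]}\big(1-2|x_{i,j}-c|\big)_+,\qquad
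\varphi_y(x)=\Big(\frac4m\sum_{i=1}^ma_{i,c_i(y)}(x)-2\Big)_+ .
\]
The weight $\varphi_y$ is positive only if most letters of $y$ are close to a quantile. By \eqref{eq:code}, fewer than $B$ labels have positive weight. We lay the labels along a line in their natural order, giving $y$ an interval of length $2\varphi_y$ with midpoint
\[
r(y,x)=\sum_{y'<y}\varphi_{y'}(x)+\sum_{y'\le y}\varphi_{y'}(x)\in[0,4B].
\]
The slots are the multiples of $\frac14$ in $[0,4B]$. The \emph{coded quantile} surrogate is \eqref{eq:template} with
\begin{align*}
g_\sigma(y,x)&=\min\big(2-8|r(y,x)-\sigma|,\ 2\varphi_y(x)-1\big),\\
\Phi(y,x)&=\frac Mm\sum_{i=1}^m\sum_{j=1}^{2k}\rho_{j/(2k+1)}\big(c_i(y)-x_{i,j}\big)+\sum_{\sigma\in\J}F_{\sigma,y}(x).
\end{align*}
The functions $F_{\sigma,y}$ restore convexity. They and the weight $M$ are specified in Appendix~\ref{app:code}, which contains the proofs for this section.

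\begin{thm}\label{thm:code}
The coded quantile surrogate is convex and piecewise linear, and has dimension $O(k(1+\log n/\log q))$. After it is shifted and scaled to take values in $[0,1]$, it has constant $K=O(q^7)$. The implied constants are absolute.
\end{thm}

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ with the following property. Let $\half\le\alpha\le1-\frac1n$, $k=\lceil1/\theta\rceil$ and $K\ge k^C$. Then
\[
\frac k{20}\Big(1+\frac{\log n}{\log K}\Big)\le d^*(n,\alpha,K)\le Ck\Big(1+\frac{\log n}{\log K}\Big).
\]
\end{thm}

\citet{AA15} and \citet{Nueve24} reduce the dimension for the zero-one loss by assuming that the most likely class has large probability. Our bounds give the optimal order at every noise level.

\begin{cor}\label{cor:zero-one}
There is an absolute constant $C$ with the following property. Let $2\le k\le n$ and $K\ge k^C$. Consider normalized convex surrogates that satisfy \eqref{eq:pointwise} for the zero-one loss at every $p$ with $\max_yp_y\ge1/k$. Their least dimension is $\Theta(k(1+\log n/\log K))$.
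\end{cor}

\section{Optimality of the BEP Surrogate}\label{sec:bep}

We now turn to the constant $K=1$. It is attained by every surrogate that \emph{embeds} the loss, after restriction to the convex hull of the embedded points. Embedding means that each prediction $t$ has a point $u_t$ with $\psi(\cdot,u_t)=\ell^\alpha(\cdot,t)$, which is optimal for $\psi$ exactly when $t$ is optimal for $\ell^\alpha$. The least dimension of a convex piecewise linear surrogate with this property is the \emph{embedding dimension} of \citet{FFW20}. The following theorem is proved in Appendix~\ref{app:bep}.

\begin{thm}\label{thm:bep}
Let $0<\alpha\le1-\frac1n$ and $k=\lceil1/\theta\rceil$. Then
\[
\frac{\log(n/(k-1))}{\log(1/\alpha)}\le d^*(n,\alpha,1)\le1+k^2\lceil k\log_2n\rceil .
\]
Moreover $d^*(n,\half,1)=\lceil\log_2n\rceil$, and this is also the embedding dimension of the abstain$(\half)$ loss.
\end{thm}

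\noindent\textbf{Remark:} The geometry behind this theorem is known. The lower bound adapts the volume argument of \citet{DG62} for antipodal sets, in the higher rank form of \citet{NSW23}. The upper bound adapts the perfect hashing construction of \citet{LGA23} and \citet{NSW23}. What we add is the connection to excess risk bounds. Together with Theorems~\ref{thm:lower} and~\ref{thm:code}, it shows that for each fixed $\alpha$ the order of $d^*(n,\alpha,K)$ is $1+\log n/\log(2K)$ over the whole range $K\ge1$.

\section{Conclusion}\label{sec:concl}

For classification with a reject option, the dimension of a convex surrogate and the constant in its excess risk bound are tied by the relation $d\log K\approx\lfloor1/(1-\alpha)\rfloor\log n$, and piecewise linear surrogates attain it. Two cases are not settled here. When $1/(1-\alpha)$ is an integer, we locate the leading factor only between two consecutive integers. When $K$ is smaller than a power of $1/(1-\alpha)$, our bounds agree in their dependence on $n$ but not on $\alpha$. We have not tuned the weights in our surrogates, which are large, or tested them on data. Theorem~\ref{thm:menus} holds for every loss matrix, and it would be interesting to apply it to ranking and hierarchical losses.

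\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of the Dimension Lower Bounds}\label{app:lower}

We use three lemmas. The first chooses near-minimizers continuously.

\begin{lem}\label{lem:select}
Let $F:\Delta_n\times\C\to\R_+$ be continuous in $p$ and convex in $u$, with $\inf_uF(p,u)=0$ for all $p$. Let $\kappa>0$. There are a polytope $P\subseteq\C$ and a continuous map $u:\Delta_n\to P$ with $F(p,u(p))<\kappa$ for all $p$. Each vertex $v$ of $P$ satisfies $F(p,v)<\kappa$ for some $p$.
\end{lem}

\begin{proof}
By compactness, finitely many nonempty open sets $\{p:F(p,u_j)<\kappa\}$ cover $\Delta_n$. Let $P=\conv\{u_j\}$. Let $u(p)$ be the average of the $u_j$ with weights proportional to $(\kappa-F(p,u_j))_+$, and use convexity.
\end{proof}

The second lemma uses the symmetrization argument of \citet{Stein56}.

\begin{lem}\label{lem:pack}
Let $P\subseteq\R^d$ be a polytope. There are a point $o\in P$ and a norm on the linear space parallel to the affine hull of $P$, with unit ball $U$, such that $o+U\subseteq P$ and the following holds. If $0<r\le t\le1$, then any set of points of $(1-t)P+to$ with pairwise distances at least $r$ has at most $(4/r)^d$ elements.
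\end{lem}

\begin{proof}
Let $d'\le d$ be the dimension of $P$, and measure volume in its affine hull. The case $d'=0$ is trivial. For $v\in P$, the set of $o$ with $2o-v\in P$ is $(v+P)/2\subseteq P$. By Fubini's theorem, the average of $\vol(P\cap(2o-P))$ over $o\in P$ is $2^{-d'}\vol P$. Choose $o$ for which this volume is at least the average, and put $U=(P-o)\cap(o-P)$.

The balls of radius $r/2$ about the given points have disjoint interiors and lie in $(1-t)P+t(o+U)\subseteq P$. Each has volume at least $(r/4)^{d'}\vol P$.
\end{proof}

The third lemma says that a continuous, nearly optimal decision rule must somewhere match any given randomized prediction.

\begin{lem}\label{lem:fixed}
Let $\Q\subseteq\Delta_n$ be nonempty, compact and convex. Let $\nu:\Q\to\Delta_\T$ be continuous, with $\reg_\ell(p,\nu(p))\le\epsilon$ for all $p\in\Q$. For every $\lambda\in\Delta_\T$ there is $p\in\Q$ with $p'^\top\bL(\nu(p)-\lambda)\le\epsilon$ for all $p'\in\Q$.
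\end{lem}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto $\Q$. By Brouwer's theorem, the map $p\mapsto\Pi(p+\bL(\nu(p)-\lambda))$ has a fixed point $p$. The optimality condition for the projection gives, for all $p'\in\Q$,
\[
p'^\top\bL(\nu(p)-\lambda)\le p^\top\bL(\nu(p)-\lambda)\le\reg_\ell(p,\nu(p))\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menus}]
Put $t=\eta/2$. Since $\psi$ is normalized, $\reg_\psi$ is at most $1$ and is continuous in $p$. Apply Lemma~\ref{lem:select} to $\reg_\psi$ with $\kappa=t$, and apply Lemma~\ref{lem:pack} to the resulting polytope $P$. Put $c(p)=(1-t)u(p)+to$. Every point $w\in c(p)+tU$ has the form $(1-t)u(p)+tv$ with $v\in P$. By convexity,
\begin{equation}\label{eq:ball}
\reg_\psi(p,w)\le(1-t)t+t\le\eta\qquad\text{for all }w\in c(p)+tU .
\end{equation}

Choose a maximal set of points $c_1,\ldots,c_N\in c(\Delta_n)$ with pairwise distances at least $t/3$. By Lemma~\ref{lem:pack}, $N\le(12/t)^d=(24/\eta)^d$. The menus are
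\[
A_i=\conv\{\pred(c_j):\|c_j-c_i\|\le2t/3\},\qquad i\in[N].
\]

Let $\nu(p)$ be the average of the $\pred(c_j)$ with weights proportional to $(t/3-\|c(p)-c_j\|)_+$. By maximality some weight is positive, so $\nu$ is well defined and continuous.

Let $p\in\Q$, and let $i$ be an index of positive weight. Every other index $j$ of positive weight has $\|c_j-c_i\|\le2t/3$, so $\nu(p)\in A_i$. Every $c_j$ in the definition of $A_i$ is within distance $t$ of $c(p)$. By \eqref{eq:ball} and the hypothesis, $\reg_\ell(p,\pred(c_j))\le\epsilon$ for these $j$. Since $\reg_\ell(p,\cdot)$ is affine, all of $A_i$ has regret at most $\epsilon$ at $p$.

In particular Lemma~\ref{lem:fixed} applies to $\nu$. The point $p$ it provides, together with $\nu(p)$ and the menu $A_i$ for any index of positive weight at $p$, satisfies (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\epsilon=\gamma/(4s)$. Let $S\subseteq[n]$ have $s$ elements, and let $\lambda_S$ be the uniform distribution on the predictions in $S$. Every $p\in\Delta_S$ has $\max_yp_y\ge1/s$. So every prediction outside $S$, including abstention, has regret at least $\gamma$ at $p$. Hence
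\begin{equation}\label{eq:outside}
p\in\Delta_S,\quad\reg_\ell(p,\nu)\le\epsilon\qquad\Longrightarrow\qquad\nu(\T\setminus S)\le\frac1{4s}.
\end{equation}
Suppose that in addition $(\bL\nu)_y\le(\bL\lambda_S)_y+\epsilon=1-\frac1s+\epsilon$ for all $y\in S$. Then \eqref{eq:mixed} and $\gamma+\theta=1/s$ give
\begin{equation}\label{eq:inside}
\nu_y\ge\frac1s-\frac{\gamma}{4s}-\frac{\theta}{4s}\ge\frac3{4s}\qquad\text{for all }y\in S .
\end{equation}

\textbf{Part (a).} Apply Theorem~\ref{thm:menus} with $\eta=\epsilon/K$. For each $S$, take $\Q=\Delta_S$ and $\lambda=\lambda_S$, and let $A$ be the resulting menu. By \eqref{eq:outside} and \eqref{eq:inside},
\[
S=\{y\in[n]:\nu'_y>1/(4s)\text{ for some }\nu'\in A\}.
\]
So different sets $S$ have different menus, and $\binom ns\le(24K/\epsilon)^d=(96sK/\gamma)^d$.

\textbf{Part (b).} Put $\beta=\epsilon/4$, $\eta=\epsilon/(2K)$ and $t=\eta\beta/8=\gamma^2/(2^{10}s^2K)$. For $p\in\Delta_n$ define $\tilde p$ by $\tilde p_y=(1-\beta)p_y+\beta/n$. The optimal surrogate risk is a concave function on $\Delta_n$ with values in $[0,1]$, so it is continuous on the relative interior. We may therefore apply Lemma~\ref{lem:select} to $F(p,u)=\reg_\psi(\tilde p,u)$ with $\kappa=\eta/2$. Apply Lemma~\ref{lem:pack} to the resulting polytope $P$.

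Each vertex $v$ of $P$ satisfies $\sum_y\tilde p_y\psi(y,v)\le2$ for some $p$, and so $\frac1n\sum_y\psi(y,v)\le2/\beta$. By convexity the last inequality holds on all of $P$. Let $Z$ be uniform on $o+U$. By Markov's inequality, at least $\lceil n/2\rceil$ labels satisfy $\E\,\psi(y,Z)\le4/\beta$. We consider only sets $S$ made up of such labels.

Define $c(p)=(1-t)u(p)+to$ and $\nu(p)=\E\,\pred((1-t)u(p)+tZ)$. For $p\in\Delta_S$, convexity gives
\[
\E\,\reg_\psi\big(\tilde p,(1-t)u(p)+tZ\big)\le\frac\eta2+\frac{4t}\beta=\eta .
\]
Hence $\reg_\ell(\tilde p,\nu(p))\le\epsilon/2$. Since $\|p-\tilde p\|_1\le2\beta$, we get $\reg_\ell(p,\nu(p))\le\epsilon$.

Two translates of $tU$ whose centers are at distance $r\le t$ have a translate of $(t-r)U$ in common. The uniform distributions on them are therefore within $1-(1-r/t)^d\le dr/t$ in total variation. So for all $p,p'$ and $y$,
\begin{equation}\label{eq:smooth}
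|\nu_y(p)-\nu_y(p')|\le\frac dt\,\|c(p)-c(p')\| .
\end{equation}
In particular $\nu$ is continuous. Lemma~\ref{lem:fixed} gives a point $p_S\in\Delta_S$ for which $\nu(p_S)$ satisfies the conclusions of \eqref{eq:outside} and \eqref{eq:inside}. If $S\ne S'$, then \eqref{eq:smooth} with $y\in S\setminus S'$ yields $\|c(p_S)-c(p_{S'})\|\ge t/(2sd)$. By Lemma~\ref{lem:pack}, the number of sets $S$ is at most $(8sd/t)^d=(2^{13}s^3dK/\gamma^2)^d$.
\end{proof}

\section{Proof of Excess Risk Bounds for the Quantile Tree Surrogate}\label{app:tree}

The first two lemmas are also used in Appendix~\ref{app:code}. The first reduces the excess risk bound to a property of the slots.

\begin{lem}\label{lem:template}
Let $\psi$ have the form \eqref{eq:template}, and let $0<\delta<\theta$. Suppose that whenever $\reg_\psi(p,(x,z))<1$,
\begin{enumerate}
\item[(S1)] every label $y$ with $p_y\ge\theta$ has $g_\sigma(y,x)\ge1$ for some slot $\sigma$;
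\item[(S2)] every set $T_\sigma(x)$ with $p(T_\sigma(x))\ge\theta-\delta$ has exactly one element.
\end{enumerate}
Then $\psi$ has constant $(|\J|+1)/\delta$ with the predictor of Section~\ref{sec:tree}.
\end{lem}

\begin{proof}
Let $\xi=\reg_\psi(p,(x,z))$. Since $\reg_\ell\le1$, we may assume $\xi\le\delta/(|\J|+1)$. Then (S1) and (S2) hold.

For $z_\sigma\ge0$ we have $\min(z_\sigma,g)=\min(z_\sigma,g_+)+\min(g,0)$. So, up to terms that do not depend on $z$, the expected surrogate loss is $-V(z)$, where
\[
V(z)=\theta z_\bot+\sum_{\sigma\in\J}\sum_yp_y\min\big(z_\sigma,g_\sigma(y,x)_+\big).
\]
Put $w_\bot=\theta$, $w_\sigma=p(T_\sigma(x))$ and $w^*=\max(\theta,\max_yp_y)$. Then $V(z)\le\sum_{\sigma\in\J\cup\{\bot\}}z_\sigma w_\sigma$. By (S1), either the zero vector or a unit vector $z'$ has $V(z')\ge w^*$. Therefore
\[
\sum_{\sigma\in\J\cup\{\bot\}}z_\sigma(w^*-w_\sigma)\le\xi .
\]
By (S2) every term is nonnegative. The selected index $\sigma$ has $z_\sigma\ge1/(|\J|+1)$, so $w^*-w_\sigma\le(|\J|+1)\xi\le\delta$. Thus either $\sigma=\bot$ or, by (S2), $T_\sigma(x)$ is a single label of probability $w_\sigma\ge\theta-\delta$. In both cases the regret of the prediction equals $w^*-w_\sigma$, which is at most $(|\J|+1)\xi$.
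\end{proof}

Say that $F$ \emph{controls} $g$ if $F+g$ and $F-g$ are both convex and piecewise linear. In that case $F$ is convex as well. The next lemma is a piecewise linear form of the composition rule for differences of convex functions \citep{Hartman59}.

\begin{lem}\label{lem:control}
Let $F_i$ control $g_i$ for $i\in[N]$. Let $G$ be convex and piecewise linear on $\R^N\times\R^{N'}$, and $\lambda_i$-Lipschitz in its $i$th argument for $i\in[N]$. Then
\[
(x,w)\mapsto G(g_1(x),\ldots,g_N(x),w)+\sum_i\lambda_iF_i(x)
\]
is convex and piecewise linear.
\end{lem}

\begin{proof}
The function $G$ is the maximum of the finitely many affine functions with which it agrees on some open set. The $i$th slope $a_i$ of such a function satisfies $|a_i|\le\lambda_i$. So $a_ig_i+\lambda_iF_i$ is a nonnegative combination of $F_i+g_i$ and $F_i-g_i$. The displayed function is therefore a finite maximum of convex piecewise linear functions.
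\end{proof}

For the rest of this appendix we use the notation of Section~\ref{sec:tree}, and write $E_v=\sum_je_j(h_v-x_{v,j})$. Call $x$ \emph{balanced} for $p$ if, with $Y\sim p$, every node $v$ and every $j\in[s]$ satisfy
\begin{equation}\label{eq:balanced}
\Prob\big(h_v(Y,x)\le x_{v,j}-\tfrac14\big)<\tau_j+\delta,\qquad
\Prob\big(h_v(Y,x)\ge x_{v,j}+\tfrac14\big)<1-\tau_j+\delta .
\end{equation}

\begin{lem}\label{lem:balanced}
If $\reg_\psi(p,(x,z))<1$, then $x$ is balanced for $p$.
\end{lem}

\begin{proof}
Suppose that the first inequality in \eqref{eq:balanced} fails for some $v$ and $j$. Decrease $x_{v,j}$ by $\frac14$ and keep all other variables fixed. The new value is at least $\min_yh_v(y,x)\ge-R$, so it is feasible. The value $h_v$ does not depend on $x_{v,j}$.

Put $\omega=W^{\dep(v)}$. By \eqref{eq:pinball}, the expectation of $\omega M\rho_{\tau_j}(h_v-x_{v,j})$ falls at rate at least $\omega M\delta=3\omega$ during the move. The term $\omega\max(1,|h_v-x_{v,j}|)$ rises at rate at most $\omega$.

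The only other terms that change belong to the ancestors of $v$ and to the slots. As a function of $x_{v,j}$, the rank $r_v$ is $1$-Lipschitz. By induction, the rank at the $i$th ancestor is $(s\Lambda^b)^i$-Lipschitz, and the function $E$ at that ancestor is $(M+1)(s\Lambda^b)^i$-Lipschitz. The latter has weight $\omega W^{-i}$ in $\Phi$. The slot terms together are $8\Lambda$-Lipschitz in $r_{\mathrm{root}}$. Since $8\Lambda\le(M+1)s\Lambda^b$, they obey the same estimate with $i=\dep(v)$. All these terms together rise at rate at most
\[
\omega(M+1)\sum_{i\ge1}\Big(\frac{s\Lambda^b}W\Big)^i=\omega(M+1)\sum_{i\ge1}(M+2)^{-i}=\omega .
\]
So the expected surrogate loss falls by at least $\omega/4\ge1$, a contradiction. If the second inequality fails, increase $x_{v,j}$ by $\frac14$ and argue in the same way.
\end{proof}

The next lemma shows that passing from values to ranks never confuses a likely label with another label, and never merges unlikely labels into a likely group.

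\begin{lem}\label{lem:isolate}
Let $x$ be balanced for $p$, let $v$ be a node, and let $T$ be a set of labels with $p(T)\ge\theta-\delta$. If $r_v(\cdot,x)$ varies by at most $\half$ on $T$, then all labels in $T$ have the same digits at the leaves of the subtree of $v$.
\end{lem}

\begin{proof}
Let $h^-$ and $h^+$ be the least and greatest values of $h_v$ on $T$, and put $a=\Prob(h_v<h^-)$. Then
\[
\Prob(h_v\le h^+)\ge a+\theta-\delta=a+\frac1{s+1}+2\delta .
\]
The interval $[a+\delta,\,a+\delta+\frac1{s+1}]$ therefore lies in $(0,1)$, and so it contains some $\tau_j$ with $j\in[s]$. For this $j$ we have $\Prob(h_v\le h^+)\ge\tau_j+\delta$ and $\Prob(h_v\ge h^-)\ge1-\tau_j+\delta$. Comparing with \eqref{eq:balanced} gives
\begin{equation}\label{eq:near}
h^--\tfrac14<x_{v,j}<h^++\tfrac14 .
\end{equation}
The difference $\clip(h^+-x_{v,j})-\clip(h^--x_{v,j})$ is the length of $[h^-,h^+]\cap[x_{v,j}-1,x_{v,j}+1]$. By \eqref{eq:near} it is at least $\min(h^+-h^-,\frac34)$. The other terms of $r_v$ are nondecreasing in $h_v$. Since $r_v$ varies by at most $\half$ on $T$, we conclude that $h^+-h^-\le\half$.

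We now use induction on the height of $v$.

\textbf{Case 1:} $v$ is a leaf. Digits are integers, so $h^+=h^-$.

\textbf{Case 2:} $v$ has children $v_1,v_2,\ldots$. We treat them in decreasing order of index. Suppose that $r_{v_{i'}}$ is already known to be constant on $T$ for all $i'>i$. By the definition of $h_v$, the rank $r_{v_i}$ varies on $T$ by at most
\[
\Lambda^{-i}\Big(\half+2s\sum_{1\le i'<i}\Lambda^{i'}\Big)\le\frac1{2\Lambda}+\frac{2s}{\Lambda-1}\le\half .
\]
By the induction hypothesis, the labels in $T$ have the same digits in the subtree of $v_i$. So $r_{v_i}$ is constant on $T$, and we can pass to the next child.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\textbf{Convexity.} Fix $y$. Define $A_v=E_v+W\sum_iA_{v_i}$, where the sum is over the children of $v$. Then $\Phi=WA_{\mathrm{root}}$. We show by induction that $A_v$ controls $r_v$.

Since $\max(1,|t|)\pm\clip(t)=|t\pm1|$, the functions $e_j\pm\clip$ are convex, piecewise linear and $(M+1)$-Lipschitz. So $E_v\pm r_v$ is a convex piecewise linear function of the ranks of the children and of $(x_{v,j})_j$. It is $W$-Lipschitz in each of those ranks. Lemma~\ref{lem:control} now shows that $A_v\pm r_v$ is convex and piecewise linear. For a leaf this is immediate.

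The slot terms add up to $\sum_\sigma\big(\theta z_\sigma+\max(-z_\sigma,\,8|r_{\mathrm{root}}-\sigma|-2)\big)$. This is convex and piecewise linear in $(r_{\mathrm{root}},z)$, with Lipschitz constant $8\Lambda\le W$ in $r_{\mathrm{root}}$. One more use of Lemma~\ref{lem:control} shows that $\psi(y,\cdot)$ is convex and piecewise linear.

\textbf{Dimension.} Let $H=\lceil\log_bm\rceil$. The number of nodes is
\[
N=\sum_{i=0}^H\Big\lceil\frac m{b^i}\Big\rceil\le\frac{b}{b-1}\,m+\log_2m+2,
\]
and the dimension is $sN+8s+1$.

\textbf{Excess risk.} Every rank is within $\frac18$ of a slot, so (S1) holds. The ranks of the labels in $T_\sigma(x)$ are within $\frac14$ of $\sigma$. So Lemmas~\ref{lem:balanced} and~\ref{lem:isolate}, applied at the root, give (S2). By Lemma~\ref{lem:template}, $\psi$ has constant $(8s+2)/\delta$.

Finally, $0\le\Phi\le2NW^{H+1}s(M+1)R$, and the slot terms are $O(s^2)$ in absolute value. Since $W^H\le Wm^{\log_bW}$, the values of $\psi$ lie in an interval of length at most $C'qm^{C'}$, where $C'$ depends only on $\alpha$ and $b$. Normalizing multiplies the constant by this length.
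\end{proof}

\noindent\textbf{Fast prediction.} The proof of Lemma~\ref{lem:template} requires the predictor to return the label in the selected slot only when $x$ is balanced and that slot holds a single label $y$ with $p_y\ge\theta-\delta$. Such a label can be found from the leaves upward. At a leaf, keep the digits within $\frac14$ of some $x_{v,j}$. At an internal node, form all concatenations of the strings kept at the children, and discard each one whose rank is within $\half$ of the rank of another. At most $4s+1$ strings survive at any node. The digits of $y$ survive at the leaves, by \eqref{eq:near} with $T=\{y\}$. Its substrings survive at internal nodes, by Lemma~\ref{lem:isolate} with $T=\{y,y'\}$. So we may output a string kept at the root that lies in the selected slot, and abstain if there is none. The work per node depends only on $\alpha$ and $b$.

\section{Proof of Excess Risk Bounds for the Coded Quantile Surrogate}\label{app:code}

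\begin{lem}\label{lem:code}
There are words satisfying \eqref{eq:code}.
\end{lem}

\begin{proof}
Choose all letters independently and uniformly. It suffices to consider subsets of size exactly $2k$. For fixed subsets, a given label meets more than $m/2$ of them with probability at most $2^m(2k/q)^{m/2}\le q^{-m/4}$, because $q\ge64k^2$. There are at most $q^{2km}=q^{mB/16}$ choices of the subsets, and at most $n^B\le q^{mB/8}$ choices of $B$ labels. So \eqref{eq:code} fails with probability at most $q^{mB(1/16+1/8-1/4)}<1$.
\end{proof}

The position $r(y,x)$ is a sum over many labels. The next lemma shows that the cost of restoring convexity is nevertheless independent of $n$.

\begin{lem}\label{lem:size}
Each $g_\sigma(y,\cdot)$ is controlled by a function $F_{\sigma,y}$ such that $|F_{\sigma,y}|$ and $|g_\sigma(y,\cdot)|$ are $O(k^2q^2)$ on $[1,q]^{m\times2k}$.
\end{lem}

\begin{proof}
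Say that $g$ has \emph{size} at most $R$ if some $F$ controls $g$ and $|F|,|g|\le R$. Then $-g$ also has size at most $R$. A convex piecewise linear function controls itself.

Let $g_i$ have size at most $R_i$, with controlling function $F_i$. Let $G$ be convex, piecewise linear and $\lambda_i$-Lipschitz in its $i$th argument. Put $g=G(g_1,\ldots,g_N)$ and $\bar F=\sum_i\lambda_iF_i$. By Lemma~\ref{lem:control}, $g+\bar F$ is convex, so $g+2\bar F$ controls $g$. Hence
\begin{equation}\label{eq:size}
G(g_1,\ldots,g_N)\ \text{ has size at most }\ |G(0)|+3\sum_i\lambda_iR_i .
\end{equation}

The concave function $1-2|x_{i,j}-c|$ has size at most $2q$. By \eqref{eq:size}, $a_{i,c}$ has size at most $12kq$. For each $i$, at most $2k$ letters $c$ have $a_{i,c}>0$. So by \eqref{eq:code}, fewer than $B$ of the $\varphi_y$ are positive. For any set $I$ of labels it follows that
\[
\sum_{y\in I}\varphi_y=\max_{I'\subseteq I,\ |I'|\le B}\ \sum_{y\in I'}\Big(\frac4m\sum_{i=1}^ma_{i,c_i(y)}-2\Big).
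\]
The right side is a convex piecewise linear function of the $mq$ numbers $a_{i,c}$. It vanishes at $0$ and is $(4B/m)$-Lipschitz in each of them. By \eqref{eq:size}, the sum has size at most $3\cdot mq\cdot(4B/m)\cdot12kq=O(k^2q^2)$.

Finally, $-g_\sigma(y,\cdot)$ is a convex piecewise linear function of three such sums. That function is $8$-Lipschitz in each argument and is $O(B)$ at $0$. Apply \eqref{eq:size} once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Take the functions $F_{\sigma,y}$ from Lemma~\ref{lem:size}. By Lemma~\ref{lem:control}, each $F_{\sigma,y}(x)-\min(z_\sigma,g_\sigma(y,x))$ is convex and piecewise linear in $(x,z)$. Hence so is $\psi(y,\cdot)$. The dimension is $2km+16B+1=O(k(1+\log n/\log q))$.

Write $\Phi_0(y,x)=\frac1m\sum_{i,j}\rho_{j/(2k+1)}(c_i(y)-x_{i,j})$, so that $0\le\Phi_0\le2kq$. There are $O(k)$ slots, so $|\psi-M\Phi_0|\le R_0$ for some $R_0=O(k^3q^2)$ that does not depend on $M$. Put $\delta=1/(4k)$ and $M=8(2R_0+1)/\delta$. We verify the conditions of Lemma~\ref{lem:template}.

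\textbf{Condition (S1).} Suppose $\reg_\psi(p,(x,z))<1$. Then $\reg_{\Phi_0}(p,x)\le(1+2R_0)/M=\delta/8$. Let $p_y\ge\theta\ge1/k$, fix $i$, and put $a=\Prob(c_i(Y)<c_i(y))$. The interval $[a+\delta,\,a+\frac1k-\delta]$ has length $1/(2k)$ and lies in $(0,1)$. So it contains $j/(2k+1)$ for some $j\in[2k]$. By \eqref{eq:pinball}, the expected pinball loss of $x_{i,j}$ exceeds its minimum by at least
\[
\delta\,|x_{i,j}-c_i(y)|\ge\frac\delta2\big(1-a_{i,c_i(y)}(x)\big).
\]
Since $\Phi_0$ is a sum of functions of single coordinates, averaging over $i$ gives $\frac1m\sum_ia_{i,c_i(y)}(x)\ge\frac34$. Hence $\varphi_y(x)\ge1$, and the slot $\sigma$ nearest to $r(y,x)$ has $g_\sigma(y,x)\ge1$.

\textbf{Condition (S2).} Suppose that two labels $y<y'$ lie in $T_\sigma(x)$. Then $|r(y',x)-r(y,x)|<\half$. But $r(y',x)-r(y,x)\ge\varphi_y(x)+\varphi_{y'}(x)>1$, a contradiction. So a slot of positive probability holds exactly one label.

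By Lemma~\ref{lem:template}, $\psi$ has constant $O(k^2)$. Its values lie in an interval of length $2kqM+2R_0=O(k^5q^3)$. After normalization the constant is $O(k^7q^3)$, which is $O(q^7)$ because $q\ge k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $C_1q^7$ bound the constant in Theorem~\ref{thm:code}, and take $q=\lfloor(K/C_1)^{1/7}\rfloor$. If $C$ is large enough, then $K\ge k^C$ implies $q\ge\max(64k^2,K^{1/8})$. This gives the upper bound.

For the lower bound take $s=\lfloor1/(2\theta)\rfloor$. Then $k/4\le s\le k$ and $\gamma\ge1/(2s)$. We may assume $C\ge10$, so that $192k^2\le K$. Theorem~\ref{thm:lower}(a) gives
\begin{equation}\label{eq:lb1}
d\ge\frac{s\log(n/s)}{\log(192s^2K)}\ge\frac k8\Big(\frac{\log n}{\log K}-\frac1{10}\Big).
\end{equation}

We also use the result of \citet{RA16} that a convex surrogate calibrated for the $s$-class zero-one loss has dimension at least $s-1$. Here calibrated means that, for some deterministic predictor and each $p$, the points mapped to a suboptimal prediction have surrogate regret bounded away from zero.

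Restrict $\psi$ to a set $S$ of $s$ labels. Predict the most probable outcome of $\pred(u)$, replacing it by a fixed label of $S$ if it lies outside $S$. That outcome has probability at least $1/(n+1)$, and outcomes outside $S$ are suboptimal on $\Delta_S$. So \eqref{eq:pointwise} shows that the restriction is calibrated. Hence $d\ge\max(1,s-1)\ge k/8$. Averaging this with \eqref{eq:lb1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero-one}]
For the upper bound use Theorem~\ref{thm:code} with $2k$ in place of $k$ and $\theta=1/(2k)$, choosing $q$ as above. Output label $1$ instead of abstaining. If $\max_yp_y\ge1/k$, the zero-one regret of this output is at most $\max_yp_y\le2(\max_yp_y-\theta)$. So the constant at most doubles.

For the lower bound, note that every distribution supported on at most $k$ labels has $\max_yp_y\ge1/k$. Theorem~\ref{thm:lower}(a) with $\alpha=1$ and $s=k$ gives $d\ge k\log(n/k)/\log(96k^2K)$. Restricting to $k$ labels gives $d\ge k-1$. Combine the two bounds as before.
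\end{proof}

\section{Proof of the Optimality of the BEP Surrogate}\label{app:bep}

We use the following observation. Suppose that $(\bL\pred(u))_y\le\psi(y,u)$ for all $y$ and $u$, and that each prediction $t$ has a point $u_t$ with $\psi(\cdot,u_t)\le\ell^\alpha(\cdot,t)$. Then the optimal surrogate risk is at most the optimal abstain risk, and so $(\psi,\pred)$ has constant $1$.

\begin{proof}[Proof of Theorem~\ref{thm:bep}]
\textbf{Lower bound.} Let $\psi$ be normalized with constant $1$, and let $0<t<\alpha$. For each $y$ choose $v_y$ with $\psi(y,v_y)-\inf\psi(y,\cdot)<\alpha-t$. Let $P=\conv\{v_1,\ldots,v_n\}$ and $P_y=(1-t)v_y+tP\subseteq P$.

Let $u\in P_y$ and $\nu=\pred(u)$. By convexity, the surrogate regret of $u$ at the point mass on $y$ is less than $\alpha$. So $(\bL\nu)_y<\alpha$, and \eqref{eq:mixed} gives $\nu_y>\theta\sum_{j\le n}\nu_j$. For a given $\nu$, fewer than $1/\theta$ labels can satisfy this. So each point lies in at most $k-1$ of the sets $P_y$. Comparing volumes in the affine hull of $P$ gives $nt^d\le k-1$. Let $t$ tend to $\alpha$.

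\textbf{Upper bound.} A random map $[n]\to[k^2]$ is injective on a given set of $k$ labels with probability more than $\half$. By a union bound there are $m=\lceil k\log_2n\rceil$ maps $f_1,\ldots,f_m$ such that every set of $k$ labels is mapped injectively by one of them. Let $\C$ consist of the tuples $u=(t,u_1,\ldots,u_m)$ in which $t\in[0,1]$ and each $u_i\in\R_+^{k^2}$ has coordinate sum $t$. Put
\[
w_y=\min_{i\in[m]}u_{i,f_i(y)},\qquad\psi(y,u)=\alpha+\theta t-w_y .
\]
This surrogate is convex and normalized. By the choice of the maps, any $k$ of the $w_y$ sum to at most $t$. Let $\lambda$ be the $k$th largest of them. Predict $y$ with probability $\nu_y=(w_y-\lambda)_+$, and abstain otherwise. Then $\sum_{y\le n}\nu_y\le t-k\lambda$. Since $\theta k\ge1$, equation \eqref{eq:mixed} gives
\[
(\bL\nu)_y\le\alpha+\theta(t-k\lambda)-(w_y-\lambda)\le\psi(y,u).
\]
The origin serves as the point for abstention. The point for the label $y$ has $t=1$ and each $u_i$ equal to the unit vector at $f_i(y)$. So the constant is $1$.

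\textbf{The case $\alpha=\half$.} The lower bound reads $d\ge\log_2n$. For $d=\lceil\log_2n\rceil$, give the labels distinct sign vectors $B(y)\in\{\pm1\}^d$. Half the BEP surrogate on $[-1,1]^d$ is $\psi(y,u)=\half(1+\max_jB_j(y)u_j)$.

At most one label has $\psi(y,u)<\half$. If there is none, abstain. If $y$ is such a label, predict it with probability $a=\min_j|u_j|$ and abstain otherwise. The expected loss is then $(1-a)/2=\psi(y,u)$ on $y$, and $(1+a)/2\le\psi(y',u)$ on every other label $y'$. The points $-B(y)$ and $0$ reproduce the columns of the loss matrix. So the constant is $1$, and $d^*(n,\half,1)=\lceil\log_2n\rceil$.

Half the BEP surrogate embeds the abstain$(\half)$ loss \citep{FFW24}. Conversely, let $\psi$ be any convex surrogate that embeds this loss. Its optimal risk equals the optimal abstain risk at every $p$. On the convex hull of the embedded points it therefore takes values in $[0,1]$. For each $u$ we have $\sum_yp_y\psi(y,u)\ge\min_\nu p^\top\bL\nu$ for all $p$. By the minimax theorem, some $\nu$ satisfies $(\bL\nu)_y\le\psi(y,u)$ for all $y$. Taking the $\nu$ of least Euclidean norm as $\pred(u)$ gives constant $1$. Hence the dimension of $\psi$ is at least $\lceil\log_2n\rceil$.
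\end{proof}

\end{document}
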